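# Wild but Optimal: The Limits of Low-Precision Learning from Sparse Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-precision Hogwild!-style algorithm keeps a few bits for each of $n$ model coordinates, and lets each sample change only the coordinates it involves. We show that, for sparse random samples, no other use of the same memory does better. Our main result is a lower bound for every algorithm that keeps $o(\log n)$ bits per coordinate and makes a constant number of passes over $O(n)$ samples, with no limit on computation. With this result and its proof technique, (1) we find the exact optimal error after each pass, and attain it with lock-free belief propagation at constant precision; (2) we exhibit tensor problems that are easy with $O(\log n)$ bits per coordinate and impossible with $o(\log n)$ bits in any constant number of passes; and (3) we prove that one-pass completion of a rank-one sign matrix with $b$ bits per coordinate takes $\Theta(n\log(2+\frac{\log n}{b}))$ entries. At constant precision this is $\Theta(n\log\log n)$.

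## 1 Introduction

In many learning problems, each sample depends on only a few coordinates of an unknown model $x=(x_1,\dots,x_n)$. A sample has the form
$$
(i_1,\dots,i_k,\,y),\qquad y\sim Q(\,\cdot\mid x_{i_1},\dots,x_{i_k}). \tag{1}
$$
Matrix completion, tensor completion and regression with sparse features are examples. Stochastic gradient descent (SGD) handles such a sample by reading $k$ coordinates, adjusting them, and moving on. Because two samples rarely meet, the updates can run without locks, as in Hogwild! [1].

De Sa, Zhang, Olukotun and Ré [2] gave a common analysis of such algorithms. It covers Buckwild!, which uses fixed-point arithmetic. It also covers the non-convex algorithm Alecton [3], which recovers an incoherent rank-one matrix from order $n\log n$ entries. Later work has refined the analysis of rounding in SGD [4, 5]. These results concern particular update rules, and so they leave a basic question open: how well can *any* algorithm learn with a few bits per coordinate? An algorithm is free to spend its bits on hashes, sketches or codes in place of a rounded model. With enough memory to store the data, $O(n)$ entries already suffice for approximate matrix completion [6].

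Two lines of work bear on this question. In the first, belief propagation is conjectured to be the best efficient algorithm for many sparse problems [7]. Optimality of message passing has been proved within restricted classes, such as first-order methods for dense problems [8], and Wu et al. [9] study local streaming algorithms for community detection. The second line proves memory lower bounds for unrestricted algorithms. Such bounds are known for dense Gaussian samples [10, 11] and for detecting a planted cut in a sparse graph [12, 13, 14]. To our knowledge, the bounds for sparse planted models stop at order $n$ bits, which a learner needs just to hold its answer. Bounds of order $n\log n$ are known for exact, worst-case graph problems [15].

We answer the question for the whole range between order $n$ bits and order $n\log n$ bits. There are three results.

1. For every model of the form (1) with uniformly random indices, we find the optimal error of $p$-pass algorithms with $o(\log n)$ bits per coordinate. A Hogwild!-style algorithm comes within any fixed $\epsilon$ of it at constant precision.
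2. It follows that wherever belief propagation gets stuck, so does every low-precision algorithm with a constant number of passes. No computational conjecture is needed.
3. We find, up to constant factors, the tradeoff between precision and samples for one-pass rank-one completion from a cold start. At constant precision, order $n\log\log n$ samples are necessary and sufficient.

All three lower bounds come from one inequality about random matchings, which we state with the main result.

## 2 Main Result

Remembering which coordinates appeared together in a sample costs about $\log n$ bits. An algorithm that cannot afford this must use each sample while it is in view, and cannot come back to it within that pass when it learns more. The difficulty is to prove that no encoding of the past gets around this.

### 2.1 Modeling Low Precision

A *sparse model* has the following parts, none of which depends on $n$.

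- The pairs $(x_i,u_i)$ are i.i.d. from a known law on a finite set $\mathcal X\times\mathcal U$. Here $u_i$ is side information, such as a warm start. It may be trivial.
- Given $x$ and $u$, the $T$ samples are independent and follow (1), with $k\ge2$ independent uniform indices and a label from a finite set.
- A loss $\ell(x_i,\hat x_i)\in[0,1]$ scores each estimate. The *risk* is $\mathbf E[\frac1n\sum_i\ell(x_i,\hat x_i)]$.

Appendix A.4 extends the main theorem to bounded real-valued parameters. That extension includes matrix factorization of any fixed rank, and sparse generalized linear models with rounded data, whose feature values we count as part of the label.

**Definition 1.** A *$p$-pass algorithm with $b$ bits per coordinate* reads the samples $p$ times in the same order, and keeps a state of $bn$ bits. Its next state is an arbitrary function of the current state, the current sample, the step number, the vector $u$, and an unlimited random tape. Its output is an arbitrary function of the final state, $u$, and the tape.

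Momentum, error feedback and sketches are all allowed, provided that their bits are counted.

### 2.2 Light Cones and Lock-Free Belief Propagation

Let $T=\lfloor\alpha n\rfloor$, and give sample $t$ the time $t/T$. As $n\to\infty$, the neighborhood of a coordinate converges to a random tree [16, 17]. In this tree, each variable has a Poisson$(k\alpha)$ number of child samples. Each child sample has a uniform time in $[0,1]$, holds its parent variable in a uniform position, and has $k-1$ new child variables. Parameters, side information and labels are drawn from the model.

Consider a sample whose path from the root passes through samples with times $t_1,\dots,t_d$, ending with itself. Local updates carry its label to the root within $p$ passes exactly when $t_{l+1}>t_l$ for at most $p-1$ values of $l$.

**Definition 2.** The *light cone* $\mathcal T_p$ is the subtree formed by the root and these samples, together with its times, positions, labels and side information. The *cone risk* $R_p$ is the least expected loss of an estimate of the root parameter from $\mathcal T_p$.

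A path of length $d$ survives with probability at most $p^d/d!$, the volume of the decreasing sequences in $[0,p]^d$. Hence $\mathcal T_p$ has finite expected size.

The algorithm that matches $R_p$ is belief propagation on a serial schedule [18]. It is also known as expectation propagation [19], and its first pass as assumed density filtering [20]. We use a fixed-point version. For $\delta>0$ and a nonzero $f\ge0$ on $\mathcal X$, define the integer vector
$$
[f](z)=\Big\lfloor\delta^{-1}\log\max\Big\{\delta,\ f(z)\Big/\sum_{z'}f(z')\Big\}\Big\rfloor,
$$
and put $[0]=0$. Coordinate $i$ has a cell $h_i$, initially $[\mathbf P(x_i=\cdot\mid u_i)]$. Each sample has $k$ messages $m_1,\dots,m_k$, initially zero. To process a sample, a thread reads its $k$ cells, sets $q_a=\exp(\delta(h_{i_a}-m_a))$, and for each $a$ runs
$$
m_a'=\Big[z\mapsto\sum_{z_1,\dots,z_k:\ z_a=z}Q(y\mid z_1,\dots,z_k)\prod_{a'\ne a}q_{a'}(z_{a'})\Big],\qquad
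h_{i_a}\leftarrow h_{i_a}+m_a'-m_a. \tag{2}
$$
It then replaces $m_a$ by $m'_a$. At the end, $\hat x_i$ minimizes the expected loss, to within $\delta$, under the law proportional to $\exp(\delta h_i)$.

With $w$-bit integers, the state has at most $(1+k\alpha)|\mathcal X|w$ bits per coordinate. We say that a lock-free execution has *overlap* $\tau$ if update $t$ finishes before update $t'$ begins whenever $t'>t+\tau$.

### 2.3 Optimal Error at Low Precision

**Theorem 1.** *Fix a sparse model, $\alpha>0$ and $p\ge1$. Let $T=\lfloor\alpha n\rfloor$ and $n\to\infty$.*

*(a) Every $p$-pass algorithm with $b=o(\log n)$ bits per coordinate has risk at least $R_p-o(1)$.*

*(b) For every $\epsilon>0$ there are constants $\delta$ and $w$ for which $p$ passes of (2) have risk at most $R_p+\epsilon+o(1)$. This holds for every lock-free execution with overlap $\tau=o(n)$.*

Part (b) follows the usual density evolution argument [16, 18]. Our contribution is part (a). Its range cannot be enlarged in general, since $O(\log n)$ bits per coordinate hold the entire data set.

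The proof rests on an inequality for random matchings. A *matching* on a finite set $V$ is a collection of disjoint ordered $k$-tuples of distinct elements. A coloring of $V$ *displays* a matching if the color of each element determines whether it is matched and, if so, its position and the colors of its whole tuple.

Fix a displayed matching, and let $\mathcal M$ be the set of its images under color-preserving permutations. Let $\Omega$ be a finite set. Give each tuple a law on $\Omega^k$, and each unmatched element a law on $\Omega$, depending only on the colors. For $\Lambda\in\mathcal M$, let $\mu^\Lambda$ be the product of these laws. Let $\nu$ be the product of the single-element marginals of $\mu^\Lambda$. It is the same for all $\Lambda$.

We write $\mathrm{KL}(X\mid Y\,\|\,\nu)$ for the expected relative entropy of the law of $X$ given $Y$ with respect to $\nu$. Logarithms are natural unless marked.

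**Lemma 1.** *Suppose there are $\chi$ colors. For any jointly distributed $X\in\Omega^V$ and $\Lambda\in\mathcal M$, and any integer $r\ge1$,*
$$
\mathrm{KL}(X\,\|\,\nu)\le k\,\mathrm{KL}(X\mid\Lambda\,\|\,\mu^\Lambda)+\frac kr\Big(\mathrm{KL}(\Lambda\,\|\,\mathrm{unif})+\chi|\Omega|^r\log(|V|+1)\Big).
$$

*Proof.* Let $\bar\mu$ be the average of $(\mu^\Lambda)^{\otimes r}$ over uniform $\Lambda\in\mathcal M$, and let $\bar\nu=\nu^{\otimes r}$. Both are laws on $(\Omega^r)^V$ that are invariant under color-preserving permutations, so both are uniform within each orbit. An orbit $O$ is specified by one histogram over $\Omega^r$ per color. There are therefore at most $N=(|V|+1)^{\chi|\Omega|^r}$ orbits.

Split $V$ into $V_1,\dots,V_k$ by position, putting the unmatched elements in $V_1$. Each orbit factors as $O_1\times\dots\times O_k$. No tuple has two elements in $V_a$, so $\bar\mu$ and $\bar\nu$ have the same marginal $\bar\nu_a$ on $V_a$. Therefore
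$$
\bar\mu(O)^k\le\prod_a\bar\nu_a(O_a)=\bar\nu(O).
$$
Take $\varphi\ge0$ with $\mathbf E_\nu\varphi^k=1$, and let $\Phi=\varphi^{\otimes r}$. By Jensen's inequality,
$$
\mathbf E_{\Lambda\sim\mathrm{unif}}\big(\mathbf E_{\mu^\Lambda}\varphi\big)^r
=\sum_O\bar\mu(O)\,\mathrm{avg}_O\Phi
\le\sum_O\big(\bar\nu(O)\,\mathrm{avg}_O\Phi^k\big)^{1/k}\le N. \tag{3}
$$
We may assume that the right side of the lemma is finite. Then $X$ has a density with respect to $\nu$, and we let $\varphi$ be its $k$th root. Apply the variational inequality $\mathbf E_Pf\le\mathrm{KL}(P\|P')+\log\mathbf E_{P'}e^f$ twice, using (3) the second time:
$$
\tfrac1k\mathrm{KL}(X\|\nu)=\mathbf E\log\varphi(X)\le\mathrm{KL}(X\mid\Lambda\,\|\,\mu^\Lambda)+\mathbf E\log\mathbf E_{\mu^\Lambda}\varphi,
$$
$$
r\,\mathbf E\log\mathbf E_{\mu^\Lambda}\varphi\le\mathrm{KL}(\Lambda\,\|\,\mathrm{unif})+\log N .
$$
Combining these proves the lemma. ∎

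We use the lemma with $r$ proportional to $\log n$. It then says that $bn$ bits about who is matched with whom are worth only $O(bn/\log n)$ bits about the parameters.

Theorem 1(a) follows in three steps. First, we cut the stream into blocks so short that each is nearly a matching. Second, each time a block is read, we tell every coordinate the label of its sample and everything its partners have been told. This coloring displays the matching, so Lemma 1 shows that the algorithm's state adds only $o(n)$ information to it. The induction over blocks is in the style of round-by-round arguments for pointer chasing [21]. Third, the final color of a coordinate is, with high probability, a function of its light cone. Appendix A gives the full proof.

## 3 Applications

We apply these results to rank-one completion, the non-convex problem studied in [2, 3]. From here on, $x$ is uniform on $\{\pm1\}^n$ and the loss is $\mathbf 1\{\hat x_i\ne x_i\}$. The proofs are in Appendices B and C.

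### 3.1 Matrix Case, Warm Start

Suppose that each sample is an entry $y=x_{i_1}\cdots x_{i_k}$ of $x^{\otimes k}$, and that $u_i$ reveals $x_i$ with probability $\eta$.

**Corollary 1.** *For this model, the optimal risk in Theorem 1 is $R_p=(1-\phi(p))/2$, where*
$$
1-\phi(s)=(1-\eta)\exp\Big(-k\alpha\int_{\max(0,s-1)}^{s}\phi(s')^{k-1}\,ds'\Big). \tag{4}
$$
*In particular, for one pass over a matrix,*
$$
R_1=\frac{1-\eta}{2(1-\eta+\eta e^{2\alpha})}.
$$

Thus one pass at low precision needs about $\frac n2\log(1/\eta)$ entries to make use of a weak warm start. An algorithm that stores the data reaches any fixed accuracy with $O(n)$ entries, where the constant does not depend on $\eta$.

### 3.2 Tensor Case, Warm Start

For $k\ge3$, the solution of (4) can stall. Extra passes then do not make up for low precision.

**Corollary 2.** *Let $k=3$, $T=3n$ and $\eta=0.02$. For every constant $p$, every $p$-pass algorithm with $o(\log n)$ bits per coordinate has risk at least $0.48-o(1)$. A one-pass algorithm with $10\log_2n$ bits per coordinate has risk at most $0.1+o(1)$.*

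More generally, in every sparse model, $\lim_{p\to\infty}R_p$ is an error floor for all low-precision algorithms with a constant number of passes.

### 3.3 Matrix Case, Cold Start

Now remove the side information and allow noise. A sample is $(i,j,x_ix_j\xi)$, where $\xi$ is an independent sign with known mean $\theta\in(0,1]$. Only $\pm x$ can be recovered, so we measure an output $\hat x\in\{\pm1\}^n$ by $|\hat x^Tx|$.

**Corollary 3.** *With $T=O(n)$ samples, a constant number of passes, and $o(\log n)$ bits per coordinate, $\mathbf E|\hat x^Tx|=o(n)$.*

For one pass we can find the right number of samples at every precision.

**Theorem 2.** *Fix $\theta\in(0,1]$ and $\rho\in(0,1)$. Let $T^*(n,b)$ be the fewest samples with which a one-pass algorithm with $b$ bits per coordinate achieves $\mathbf E|\hat x^Tx|\ge\rho n$. There is a constant $b_0$ such that, for all large $n$ and all $b\ge b_0$,*
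$$
T^*(n,b)=\Theta\Big(n\log\Big(2+\frac{\log n}{b}\Big)\Big).
$$
*All constants depend only on $\theta$ and $\rho$.*

Alecton's factor of $\log n$ is the time needed to amplify an initial correlation of $n^{-1/2}$. The algorithm behind Theorem 2 groups a small fraction of the coordinates into clusters, and solves the resulting coarse problem in memory. It then starts amplifying from a correlation of $1/\mathrm{polylog}\,n$. We solve the coarse problem by exhaustive search, which Definition 1 permits, and make no claim about running time.

## 4 Conclusion

For sparse random samples, a lock-free fixed-point algorithm is asymptotically optimal, pass by pass, among all algorithms with $o(\log n)$ bits per coordinate. Beyond a constant, more precision does not lower the limiting error until the memory can hold a constant fraction of the data. From a cold start, the cost of constant precision in rank-one completion is a factor of $\Theta(\log\log n)$ in samples.

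These results are asymptotic, and the constants in Theorem 1(a) deteriorate quickly with $p$. We have not treated nonuniform indices, reshuffling between passes, or the leading constant in Theorem 2.

## References

[1] F. Niu, B. Recht, C. Ré, S. Wright. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. *NIPS*, 2011.

[2] C. De Sa, C. Zhang, K. Olukotun, C. Ré. Taming the wild: A unified analysis of Hogwild!-style algorithms. *NIPS*, 2015.

[3] C. De Sa, K. Olukotun, C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. *ICML*, 2015.

[4] H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: A deeper understanding. *NIPS*, 2017.

[5] Z. Wang, M. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

[6] R. Keshavan, A. Montanari, S. Oh. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*, 2010.

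[7] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[8] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[9] Y. Wu et al. Streaming belief propagation for community detection. *NeurIPS*, 2021.

[10] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.

[11] Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

[12] M. Kapralov, S. Khanna, M. Sudan. Streaming lower bounds for approximating MAX-CUT. *SODA*, 2015.

[13] M. Kapralov, D. Krachun. An optimal space lower bound for approximating MAX-CUT. *STOC*, 2019.

[14] Y. Fei, D. Minzer, S. Wang. Multi-pass streaming lower bounds for approximating Max-Cut. *FOCS*, 2025.

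[15] X. Sun, D. Woodruff. Tight bounds for graph problems in insertion streams. *APPROX/RANDOM*, 2015.

[16] T. Richardson, R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

[17] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[18] E. Sharon, S. Litsyn, J. Goldberger. Efficient serial message-passing schedules for LDPC decoding. *IEEE Trans. Inf. Theory*, 2007.

[19] T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

[20] M. Opper. A Bayesian approach to on-line learning. In *On-Line Learning in Neural Networks*, 1998.

[21] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[22] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

## A Proof of Theorem 1

We use three standard facts from information theory [22].

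- **(F1)** $\mathrm{KL}(X\mid Y\,\|\,\nu)=I(X;Y)+\mathrm{KL}(X\|\nu)$.
- **(F2)** If $P$ is the empirical law of $m$ letters from an alphabet $A$, then $m$ independent draws from $P$ have empirical law $P$ with probability at least $(m+1)^{-|A|}$. Given this event, they are uniformly arranged.
- **(F3)** If $\nu$ is a product law, then $\sum_i\mathrm{KL}(X_i\|\nu_i)\le\mathrm{KL}(X\|\nu)$. If $V$ is a random set, independent of $X$, that contains each index with probability at most $\lambda$, then $\mathbf E_V\mathrm{KL}(X_V\|\nu_V)\le\lambda\,\mathrm{KL}(X\|\nu)$. Both follow from the chain rule and convexity.

We also use the local convergence described in Section 2.2. Since $\mathcal T_p$ is almost surely finite, we can couple the neighborhood of coordinate 1 with the tree so that, with probability $1-o(1)$, they agree on $\mathcal T_p$ and on all samples within two steps of it. The times agree up to $o(1)$.

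For the lower bound, we fix the random tape, so that the algorithm is deterministic.

### A.1 Blocks and Colors

Fix an integer $K$. Split the samples into consecutive blocks $B_1,\dots,B_K$ whose lengths differ by at most one. A sample is *good* if its indices are distinct and occur in no other sample of its block. Otherwise it is *bad*. Let $\Lambda_j$ be the unordered set of good samples in $B_j$, with their labels, and let $U_j$ be the set of indices in its bad samples.

The run consists of turns $s=1,\dots,pK$. In turn $s$ the algorithm reads block $j(s)$ and ends in state $S_s$. Write $\Pi_s=(S_1,\dots,S_s)$.

Define colorings $c_0,\dots,c_{pK}$ of the coordinates as follows.

- The color $c_0(i)$ lists $u_i$ and the set $\{j:i\in U_j\}$. If that set is nonempty, it also lists $x_i$.
- The color $c_s(i)$ lists $c_{s-1}(i)$. If $i$ belongs to a sample of $\Lambda_{j(s)}$, it also lists the position of $i$, the label, and the $c_{s-1}$-colors of all $k$ members.

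Thus $c_s$ determines the earlier colorings and displays $\Lambda_{j(s)}$.

The *type* of coordinate $i$ is $\omega_i=(x_i,c_{pK}(i))$. Types lie in a finite set $\Omega$ that does not depend on $n$. The *census* $Z$ consists of the histogram of the types and, for each $j$, the histogram of $(y,\omega_{i_1},\dots,\omega_{i_k})$ over $\Lambda_j$.

**Lemma 2.** *Conditionally on $Z$, the following hold for all $j$ and $s$.*

1. *The pair $(\omega,\Lambda_j)$ is uniform on a single orbit of the permutations of $\{1,\dots,n\}$.*
2. *Given $(\omega,\Pi_s)$, the blocks are independent.*
3. *Given $(c_s,\Lambda_j)$, the block $B_j$ is independent of $\omega$.*

*Proof.* The law of the data is invariant under permutations of the coordinates, and $Z$ is unchanged by them. Also, $Z$ determines $(\omega,\Lambda_j)$ up to such a permutation. This proves the first claim.

A value of $\omega$ prescribes $x$, $u$, the sets $U_j$, and all the colorings. By induction on $s$, it occurs exactly when $x$, $u$ and the $U_j$ are as prescribed and, for each $s$, the matching $\Lambda_{j(s)}$ turns the prescribed $c_{s-1}$ into the prescribed $c_s$. Given $(x,u)$, the blocks are independent, and each remaining condition concerns a single block. Once $\omega$ is fixed, prescribing $Z$ and $\Pi_s$ also imposes only conditions on single blocks. This proves the second claim.

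The conditions that $\omega$ and $Z$ impose on $B_j$ involve only $\Lambda_j$ and $U_j$. Given these and $x$, the probability of each possible $B_j$ is proportional to the product of $Q(y\mid x_{i_1},\dots,x_{i_k})$ over its bad samples. That product depends on $x$ only through values listed in $c_0$. So the law of $B_j$ given $(\omega,\Lambda_j,Z)$ is a function of $(c_0,\Lambda_j)$, which proves the third claim. ∎

### A.2 The State Adds Little to the Colors

**Lemma 3.** *There is a constant $C$, depending only on the model, $p$ and $K$, such that for large $n$,*
$$
I(\omega;\Pi_{pK}\mid c_{pK},Z)\le C\Big(\frac{bn}{\log n}+\sqrt n\Big).
$$

*Proof.* Every quantity in this proof is conditioned on $Z$. Define
$$
a_s=I(\omega;S_s\mid\Pi_{s-1},c_s)=H(S_s\mid\Pi_{s-1},c_s)-H(S_s\mid\Pi_{s-1},\omega),
$$
and let $A_s=a_1+\dots+a_s$. Since $c_s$ determines $c_t$ for $t\le s$, the chain rule gives
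$$
a_s\le I(\omega;\Pi_s\mid c_s)\le A_s. \tag{5}
$$

Fix $s$ and put $j=j(s)$. We first show that
$$
I(\omega;\Pi_s\mid c_s,\Lambda_j)\le A_{s-1}. \tag{6}
$$
By Lemma 2(3), the left side is at most
$$
I(\omega;\Pi_s\mid c_s,B_j)=\sum_{t\le s}\big[H(S_t\mid\Pi_{t-1},c_s,B_j)-H(S_t\mid\Pi_{t-1},\omega,B_j)\big].
$$
If $j(t)=j$, then $S_t$ is a function of $(S_{t-1},B_j,u)$, so the term vanishes. This includes $t=s$. Otherwise, the first entropy is at most $H(S_t\mid\Pi_{t-1},c_t)$, and by Lemma 2(2) the second equals $H(S_t\mid\Pi_{t-1},\omega)$. The term is then at most $a_t$, which proves (6).

Next we set up Lemma 1 with the coloring $c_s$. By Lemma 2(1), given $c_s$, the pair $(\omega,\Lambda_j)$ is uniform on one orbit of the color-preserving permutations. In particular, $\Lambda_j$ is uniform on $\mathcal M$. Hence
$$
\mathrm{KL}(\Lambda_j\mid c_s,\Pi_s\,\|\,\mathrm{unif})=I(\Lambda_j;\Pi_s\mid c_s)\le pKbn. \tag{7}
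$$
Assign to each tuple the empirical law of $(\omega_{i_1},\dots,\omega_{i_k})$ among the tuples with the same colors. Assign to each unmatched coordinate the empirical law of the types in its color class. These laws are determined by $Z$, and they define $\mu^\Lambda$ and $\nu$.

Given $(c_s,\Lambda_j)$, the vector $\omega$ is uniform among the arrangements that have these empirical laws. By (F2), its law is $\mu^{\Lambda_j}$ conditioned on an event of probability $n^{-O(1)}$. By (F1) and (6),
$$
\mathrm{KL}(\omega\mid c_s,\Pi_s,\Lambda_j\,\|\,\mu^{\Lambda_j})\le A_{s-1}+O(\log n). \tag{8}
$$

Now apply Lemma 1 to $(\omega,\Lambda_j)$ for each value of $(Z,c_s,\Pi_s)$, and average. Take $r=\lfloor\log n/(2\log|\Omega|)\rfloor$, so that $|\Omega|^r\le\sqrt n$. Using (5), (F1), (7) and (8),
$$
a_s\le\mathrm{KL}(\omega\mid c_s,\Pi_s\,\|\,\nu)\le kA_{s-1}+O\Big(\frac{bn}{\log n}+\sqrt n\Big).
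$$
The number of turns is constant, so $A_{pK}=O(bn/\log n+\sqrt n)$. The lemma follows from (5). ∎

### A.3 The Two Bounds

*Proof of Theorem 1(a).* Write $c=c_{pK}$, and let $\nu_i$ be the empirical law of the parameters in the color class of $i$. Given $(c,Z)$, the vector $x$ is uniformly arranged within each class. By Lemma 3 and (F1)–(F3),
$$
\sum_i\mathrm{KL}(x_i\mid\Pi_{pK},c,Z\,\|\,\nu_i)=o(n).
$$
The output is a function of $(\Pi_{pK},c)$. By the inequalities of Pinsker and Cauchy–Schwarz, its risk is at least
$$
\mathbf E\Big[\frac1n\sum_i\inf_{\hat z}\mathbf E_{z\sim\nu_i}\ell(z,\hat z)\Big]-o(1)=\mathbf E\,\mathcal R(\hat P)-o(1).
$$
Here $\hat P$ is the empirical law of the types, and $\mathcal R(P)$ is the Bayes risk of estimating the parameter from the color under $P$. The function $\mathcal R$ is 1-Lipschitz in total variation.

We claim that $\hat P$ concentrates around the law of $\omega_1$. Generate each label from the parameters of its sample and an independent seed. The data are then a function of $n+T$ independent inputs: the pairs $(x_i,u_i)$, and the indices and seed of each sample.

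- Changing one sample changes the status, good or bad, of at most $2k$ others.
- Changing $(x_i,u_i)$ changes one initial color and at most $K$ good labels.

In both cases, a bounded number of initial colors and good samples change. Each turn spreads a change of color only within tuples, so a bounded number of types change. By the Efron–Stein inequality, each entry of $\hat P$ has variance $O(1/n)$. This proves the claim.

Finally, suppose that no variable in the light cone of coordinate 1 belongs to a bad sample. The recursion for $c(1)$ follows chains of samples with strictly decreasing turns, and all such chains lie in the cone. So on this event $c(1)$ is a fixed function of the cone.

Under the tree coupling, the event can fail only if two samples within two steps of $\mathcal T_p$ fall in the same block. There are finitely many such samples, and their times are distinct. This therefore has probability at most $\epsilon_K+o(1)$, where $\epsilon_K\to0$ as $K\to\infty$. The risk is at least $R_p-\epsilon_K-o(1)$ for every $K$, as required. ∎

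*Proof of Theorem 1(b).* Use the tree coupling. Only finitely many samples touch the variables of the cone, and their times are distinct modulo 1. Since $\tau=o(n)$, with probability $1-o(1)$ all updates to these variables are more than $\tau$ steps apart, and so they occur in sequential order. For fixed $\delta$, the messages are bounded. The probability that one of these cells overflows therefore tends to zero as $w\to\infty$.

Outside these failures, $h_{i_a}-m_a$ in (2) is the initial value of the cell plus the latest messages from the other samples that contain $i_a$. Unroll this relation from the root at the end of pass $p$. The result is the sum-product recursion on $\mathcal T_p$ with rounded messages, and the unrounded recursion computes the exact posterior on a tree.

As $\delta\to0$, we have $\exp(\delta[f])\to f/\sum f$ uniformly in $f$. The exact normalizing constants are almost surely positive. So on each finite tree, the root's belief converges to its posterior. By dominated convergence, the risk on the tree tends to $R_p$. Choose $\delta$ small, and then $w$ large. ∎

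### A.4 Real-Valued Parameters

Theorem 1 remains true when $\mathcal X$ and the space of estimates are compact metric spaces, and $Q(y\mid\cdot)$ and $\ell$ are continuous. Labels and side information remain finite.

Given $\gamma>0$, partition $\mathcal X$ into finitely many small measurable bins, and write $\bar z$ for the bins of a tuple $z$. By uniform continuity, we can arrange that $\ell$ varies by at most $\gamma$ within a bin, and that
$$
Q(\cdot\mid z)=(1-\gamma)\,\bar Q(\cdot\mid\bar z)+\gamma\,Q'(\cdot\mid z)
$$
for probability kernels $\bar Q$ and $Q'$. To get $\bar Q$, normalize the infimum of $Q$ over each product of bins.

Consider the finite model whose parameters are bins, and whose label is drawn from $\bar Q$ with probability $1-\gamma$ and otherwise reveals $\bar z$. An algorithm for this model can simulate one for the original model with no extra state. Its tape supplies, for each coordinate and each bin, a draw of $x_i$ given that bin and $u_i$. When a label reveals $\bar z$, it looks up the corresponding values and draws a label from $Q'$, using a seed attached to that sample. So part (a) for the finite model bounds the original risk from below, up to $\gamma$.

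For part (b), run (2) with the kernel $\bar Q$. The light cones of the original model and of the two finite models can be coupled to have the same observations, except with probability $\gamma\,\mathbf E|\mathcal T_p|$. Hence their cone risks, and the limiting risks of (2), differ by $O(\gamma)$. Letting $\gamma\to0$ gives both parts.

## B Proofs of the Corollaries

*Proof of Corollary 1.* On the tree, each belief is either uniform or a point mass. A variable is determined exactly when it is revealed, or when some child sample has all of its other variables determined.

Let $\phi(s)$ be the probability that a variable is determined from its own subtree at running time $s\in[0,p]$. The most recent processing times of its child samples form a Poisson process of rate $k\alpha$ on $[\max(0,s-1),s]$. A child processed at time $s'$ determines it with probability $\phi(s')^{k-1}$, independently of the other children. This gives (4). An undetermined root is guessed wrongly with probability $1/2$.

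For $k=2$ and $s\le1$, equation (4) becomes $\phi'=2\alpha\phi(1-\phi)$ with $\phi(0)=\eta$. Solving it gives $R_1$. ∎

*Proof of Corollary 2.* By (4), $\phi(s)\le\eta+9\sup_{s'\le s}\phi(s')^2$. Since $\phi$ is continuous and $\eta+9(2\eta)^2<2\eta$, it never reaches $2\eta$. Thus $R_p\ge0.48$.

For the upper bound, store all the samples and output any sign vector consistent with them. A fixed vector that is wrong on more than a tenth of the coordinates agrees with a sample with probability at most $(1+0.8^3)/2=0.756$. The probability that any such vector is consistent is at most $2^n(0.756)^{3n}=o(1)$. ∎

*Proof of Corollary 3.* Add side information that reveals each coordinate with probability $\eta$. Run the algorithm without it, and then choose between $\pm\hat x$ by agreement on the revealed coordinates. The revealed set is independent of $(x,\hat x)$, so the resulting risk is $\frac12(1-\mathbf E|\hat x^Tx|/n)+o(1)$.

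If no variable in $\mathcal T_p$ is revealed, the root is uniform by sign symmetry. So $R_p\ge\frac12-O(\eta)$. Apply Theorem 1(a) and let $\eta\to0$. ∎

## C Proof of Theorem 2

### C.1 Lower Bound

Here the number of blocks grows with $n$, so we must track how fast information grows from one block to the next. Again we fix the random tape.

**Lemma 4.** *There is an absolute constant $C$ such that, for large $n$, the final state $S$ of any one-pass algorithm with $b\ge1$ bits per coordinate satisfies*
$$
I(x;S)\le Cn\,e^{2T/n}\sqrt{b/\log n}.
$$

*Proof.* Put $m=\lceil n\sqrt{b/\log n}\,\rceil$. If $2m>n$, the claim follows from $I(x;S)\le n\log2$. Otherwise, split the stream into blocks of $m$ samples, padding the last with samples that the algorithm ignores.

Consider one block, with states $S$ before it and $S'$ after it. Define good and bad samples as in Appendix A.1. The expected number of bad samples is at most $5m^2/n$. Let $W$ consist of $S$ and the times, indices and labels of the bad samples. Those times and indices are independent of $(x,S)$, so
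$$
D:=I(x;W)\le I(x;S)+5m^2/n. \tag{9}
$$

Let $\Lambda$ be the labeled matching of good samples, and let $V$ be the set it covers. Color $V$ by position and label, and call this coloring $c$. Given $W$, the set $V$ is independent of $x$. It is a uniform subset, of a fixed size, of the indices outside the bad samples. If the bad samples contain $v$ distinct indices, then each index lies in $V$ with probability at most $(2m-v)/(n-v)\le2m/n$. By (F3),
$$
D_V:=\mathrm{KL}(x_V\mid W,V\,\|\,\mathrm{unif})\le\frac{2m}{n}D. \tag{10}
$$
Given $(W,V,x_V)$, the pair $(c,S')$ is independent of the other coordinates of $x$. The chain rule therefore gives
$$
I(x;S')\le\mathrm{KL}(x\mid W,c,S'\,\|\,\mathrm{unif})=(D-D_V)+\mathrm{KL}(x_V\mid W,c,S'\,\|\,\mathrm{unif}). \tag{11}
$$

We bound the last term with Lemma 1. Assign to a pair with label $y$ the law $(z,z')\mapsto(1+\theta yzz')/4$. Its marginals are uniform, so $\nu$ is uniform.

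Given $(W,V)$, compare the law of $(x_V,\Lambda)$ with a reference law in which $x_V$ is uniform and $\Lambda$ is generated from $x_V$ in the same way. The expected relative entropy between them is $D_V$. Under the reference law, $\Lambda$ is uniform given $c$, and $x_V$ has law $\mu^\Lambda$ given $\Lambda$. By the chain rule,
$$
\mathrm{KL}(x_V\mid W,\Lambda\,\|\,\mu^\Lambda)\le D_V,\qquad
\mathrm{KL}(\Lambda\mid W,c\,\|\,\mathrm{unif})\le D_V\le n.
$$
Conditioning also on $S'$ leaves the first quantity unchanged. This is because $S'$ is a function of $W$, $\Lambda$ and the order of the good samples, and that order is independent of $x$. By (F1), the same conditioning adds at most $bn$ to the second quantity.

Lemma 1, with $k=2$, $\chi\le4$ and $r=\lfloor\frac12\log_2n\rfloor$, now gives
$$
\mathrm{KL}(x_V\mid W,c,S'\,\|\,\mathrm{unif})\le2D_V+O(bn/\log n).
$$
Since $bn/\log n\le m^2/n$, combining this with (9)–(11) yields
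$$
I(x;S')\le\Big(1+\frac{2m}n\Big)I(x;S)+O(m^2/n).
$$
The initial state carries no information. After $\lceil T/m\rceil$ blocks, the information is $O(me^{2T/n})$. ∎

Suppose that $\mathbf E|\hat x^Tx|\ge\rho n$. If $x$ were independent of $\hat x$, we would have $\mathbf E e^{\rho|\hat x^Tx|}\le2e^{\rho^2n/2}$. So the variational inequality gives
$$
I(x;S)\ge\rho^2n/2-\log2.
$$
By Lemma 4, $T/n\ge\frac14\log(\log n/b)-O(1)$. Also $I(x;S)\le T\log2$, so $T=\Omega(n)$. Together these prove the lower bound.

### C.2 Upper Bound

Assume $b\ge1$, and set
$$
L=\max\Big\{2,\frac{20\log_2n}{b}\Big\},\quad
d=\lceil2\theta^{-4}\rceil,\quad
h=\lceil\log_2(2048L\theta^{-2})\rceil,\quad
n_0=\Big\lfloor\frac n{Ld^h}\Big\rfloor.
$$
Then $L$, $d^h$ and $\theta^{-h}$ are at most polylogarithmic in $n$. Put $n_l=d^ln_0$, so that $n/(2L)\le n_h\le n/L$. The algorithm has three stages.

**Growing clusters.** Choose a set $V_0$ of $n_0$ roots, each with sign $\sigma=1$. For $l=1,\dots,h$, build $V_l$ from $4dn$ new samples. Whenever a sample $(i,j,y)$ has $i\in V_{l-1}$ and $j$ not yet in $V_l$, add $j$ to $V_l$ with the root of $i$ and with sign $y\sigma_i$. Stop when $|V_l|=n_l$, and discard layer $l-1$. Each layer keeps its own records, so layers may overlap.

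Until a layer is full, each sample is accepted with probability at least $n_{l-1}/(2n)$. By a Chernoff bound, all layers fill with probability $1-o(1)$. We may therefore analyze the process in which each layer has an unlimited supply of samples. In that process, parents are independent and uniform in the previous layer, and the noise signs are independent of the indices.

For $g\in\{\pm1\}^{V_0}$ and $v\in V_h$, define
$$
x^g_v=\sigma_v\,g_{\mathrm{root}(v)},\qquad q(g)=\frac1{n_h}\sum_{v\in V_h}x^g_vx_v.
$$
For $g^*=x_{V_0}$, each term of $q(g^*)$ is a product of $h$ independent noise signs. Given the indices, each term has mean $\theta^h$, and terms with different roots are independent. Two uniform members of $V_h$ share a root with probability at most $\sum_l1/n_l\le2/n_0$. So $q(g^*)$ has variance at most $2/n_0$, and $q(g^*)\ge\theta^h/2$ with probability $1-o(1)$.

**Solving the coarse problem.** Store the next $N=\lceil n_h^2/n\rceil$ samples that have both indices in $V_h$. With probability $1-o(1)$, they arrive within $4n$ steps. Let $\hat g$ maximize the average of $y\,x^g_ix^g_j$ over the stored samples.

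For each $g$, this average has mean $\theta q(g)^2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $2^{n_0}$ averages are within
$$
2\sqrt{n_0/N}\le2\sqrt{2L/d^h}\le\theta^{2h+1}/16
$$
of their means. Hence $q(\hat g)^2\ge\theta^{2h}/4-\theta^{2h}/8=\theta^{2h}/8$.

Let $\hat x$ equal $x^{\hat g}$ on $V_h$, with independent random signs elsewhere. With probability $1-o(1)$, its overlap $m=\hat x^Tx/n$ satisfies $|m|\ge\theta^h/(7L)$.

So far we have held at most two layers and $N\le n/L$ samples, at no more than $3\log_2n$ bits per record. This is at most $9bn/20$ bits, plus $O(\log n)$ bits for counters. We now discard everything except $\hat x$.

**Amplifying.** For odd $J$, let $M_J(z)$ be the mean of the majority of $J$ independent signs with mean $z$. Its derivative is proportional to $(1-z^2)^{(J-1)/2}$. So $M_J$ is odd and increasing, and it is concave on $[0,1]$. Put $\gamma=(1-\rho)/4$, and choose an odd $J\ge2/\gamma$ with $M_J(\theta/4)\ge1-\gamma$.

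Each round uses $2Jn$ new samples. Coordinate $j$ collects the votes $y\hat x_i$ from the first $J$ samples of the form $(i,j,y)$. At the end of the round, $\hat x_j$ becomes their majority, or a random sign if fewer than $J$ arrived. By Chebyshev's inequality, the latter has probability at most $2/J\le\gamma$. A round needs $b_0=O(\log J)$ bits per coordinate.

After multiplication by $x_j$, the votes are independent signs with mean $\theta m$. By the Efron–Stein inequality, the new overlap $m'$ has variance $O(1/n)$. Using concavity, with probability $1-O(n^{-1/3})$,
$$
|m'|\ge(1-2\gamma)\min\{4|m|,1\}-n^{-1/3}.
$$
So $|m|$ grows by a factor of at least $3/2$ per round until it reaches $1/4$. From the next round on, it stays above $(1+\rho)/2-o(1)$. This takes $O(h+\log L)=O(\log L)$ rounds, and the total failure probability is $o(1)$. Thus $\mathbf E|\hat x^Tx|\ge\rho n$ for large $n$.

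The three stages use $4dhn+4n+O(Jn\log L)=O(n\log L)$ samples. Since $\log L=\Theta(\log(2+\log n/b))$, this completes the proof of Theorem 2. ∎
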